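# Persistent contrastive divergence in spherical Boltzmann machines: exact stationary states and the failure of fast sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are commonly trained alongside a persistent Markov chain that never has time to equilibrate. For the spherical Boltzmann machine, Tulinski et al. (2026a) described this process by a heuristic dynamical mean-field theory and computed its stationary states numerically. We prove that this theory is exact, and we solve its stationary equations at every sampling rate, weight decay and learning temperature. An exact non-equilibrium fluctuation–response identity turns the nonlinear two-time problem into a linear difference equation, whose solution is an explicit series. We deduce that the uncondensed state is unique, obtain the condensation threshold in closed form, and show that this threshold is re-entrant in the sampling rate. We then show that fast sampling does not lead to a stable stationary state: whenever two or more data modes condense at equilibrium, every stationary state is unstable at all large sampling rates. Without weight noise, we prove at finite dimension $N$ that training in this phase cannot remain near any fixed point for longer than $O(\ln N)$.

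## 1 Introduction

The likelihood gradient of an energy-based model contains an average over the model itself. Persistent contrastive divergence (PCD) estimates this average with a Markov chain that keeps running while the weights change (Younes, 1989; Tieleman, 2008). The weights and the chain then form a system without detailed balance, and what is learned depends on the sampling budget (Decelle et al., 2021). Two questions follow. Which model can training settle on at a given budget? And does a large budget make it settle near the intended one?

Tulinski et al. (2026a) made these questions precise in high dimension for the spherical Boltzmann machine (SBM). They derived its equilibrium phase diagram and a dynamical mean-field theory (DMFT) of PCD. At finite sample size, they found the stationary states and the dynamical threshold numerically, and they described the weight spectrum during training by an early-time approximation.

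**Contributions.**

- **Exact limit.** We prove the DMFT and derive a one-time equation for all outliers of the weights at all training times (Theorem 1).
- **Exact solution.** We express every stationary state through one explicit function of two scalar parameters, which are tied by one scalar equation (Theorem 2). This is the main result.
- **Phase diagram.** We compute the condensation threshold and prove that a condensed state exists above it (Theorem 3). Contrary to the picture in Tulinski et al. (2026a, Sec. 2.2), sufficiently slow sampling restores condensation.
- **Failure of fast sampling.** Throughout the equilibrium phases with at least two condensed data modes, a fast sampler leaves no stable stationary state (Theorem 4). Without weight noise, the finite-$N$ process never settles there (Theorem 5).

**Related works.** The equilibrium theory is due to Tulinski et al. (2026a,b). Infinitely slow couplings are the subject of partial annealing (Coolen et al., 1993; Dotsenko et al., 1994). DMFTs with plasticity at a finite rate appear in Clark and Abbott (2024) and Bordelon and Pehlevan (2026). Lauditi et al. (2026) predict the outliers of an anti-Hebbian model from a determinant whose size grows with the number of time steps. Ben Arous et al. (2006) proved DMFT for spherical models with frozen couplings.

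Valsecchi Oliva et al. (2025) bound the error of PCD by averaging over a fast sampler. Carbone et al. (2023) describe oscillations of PCD on a two-component mixture. Benaïm and Gauthier (2017) found product invariant measures for self-repelling diffusions, and the special case $v=\beta/2$ in App. C is an analogue of their result. Our use of Liouville's theorem resembles Nekrasov's equations for discrete log-gases (Borodin et al., 2017), and the resulting difference equation is of the type of Baxter's (1982) relation. Theorem 5 is in the spirit of Pemantle (1990). We know of no earlier exact solution of the stationary DMFT of PCD at general parameter values.

## 2 Spherical Boltzmann machines: training dynamics and stationary states

Let the covariance of the $K$ training points have eigenvalues $c_1>\dots>c_K>0$ and unit eigenvectors $e_k$, with $K$ fixed. Write $\gamma$ for the weight decay, $\eta\in(0,\infty]$ for the inverse learning temperature and $\nu$ for the sampling rate. Set

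$$\theta_k=\frac{c_k}{\gamma},\quad b=\frac K\gamma,\quad \omega=\frac{2\nu}{\gamma},\quad \sigma^2=\frac1{\gamma\eta},\quad \beta=\omega b,\quad v=\omega^2\sigma^2,$$

and $\Theta=\sum_k\theta_ke_ke_k^\top$. If $K=1$, put $\theta_2=0$. We measure time in units of $2/\gamma$ and normalize the chain to $|x|=1$. The training equations of Tulinski et al. (2026a) become

$$
\begin{aligned}
dW&=(\Theta-b\,xx^\top-W)\,dt+\sigma\sqrt{2/N}\,dB,\\
dx&=(\omega W-\kappa^N)x\,dt+\sqrt{2\omega/N}\,(I-xx^\top)\,d\xi,
\end{aligned}\tag{1}
$$

with $\kappa^N=\omega(1+x^\top Wx-1/N)$. Here $\xi$ is a standard Brownian motion, and $B$ is an independent symmetric one with $d\langle B_{ij},B_{kl}\rangle=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})dt$. The matrix $W_0$ is GOE with off-diagonal variance $\sigma^2/N$. The vector $x_0$ is deterministic, with $e_k\cdot x_0=s_k(0)$ fixed.

### 2.1 The high-dimensional limit

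Let $s_k^N(t)=e_k\cdot x_t$ and $Q^N(t,t')=x_t\cdot x_{t'}$. With $M(t,u)=e^{-(t-u)}[vR(t,u)-\beta Q(t,u)]$, the DMFT reads

$$
\begin{aligned}
(\partial_t+\kappa(t))s_k(t)&=\omega(1-e^{-t})\theta_ks_k(t)+\int_0^tM(t,u)s_k(u)\,du,\\
(\partial_t+\kappa(t))R(t,t')&=\int_{t'}^tM(t,u)R(u,t')\,du\qquad(t>t'),\\
(\partial_t+\kappa(t))Q(t,t')&=\omega(1-e^{-t})\sum_k\theta_ks_k(t)s_k(t')+\int_0^tM(t,u)Q(u,t')\,du\\
&\quad+2\omega R(t',t)+v\int_0^{t'}e^{-|t-u|}Q(t,u)R(t',u)\,du\qquad(t\ne t').
\end{aligned}\tag{2}
$$

Here $Q$ is symmetric, $Q(t,t)=R(t,t)=1$, and $R(t,t')=0$ for $t<t'$.

To describe the weights themselves, put $z=1/g+\sigma^2g$ and $U=(x_t,e_1,\dots,e_K)$, and define

$$\mathcal M^N_t(g)=U^\top(z-W_t)^{-1}U,\qquad \psi^N_t(g)=\frac{\det(z-W_t)}{\det(z-Z_t)},$$

where $dZ=-Z\,dt+\sigma\sqrt{2/N}\,dB$ and $Z_0=W_0$. Let $\Lambda=\operatorname{diag}(-b,\theta_1,\dots,\theta_K)$ and $E=\operatorname{diag}(1,0,\dots,0)$. Let $\mathsf G$ be the limit of $U^\top U$, which depends only on $s(t)$.

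**Theorem 1.** *(a) System (2) has a unique continuous solution. The triple $(\kappa^N,s^N,Q^N)$ converges to it in probability, uniformly on bounded time intervals.*

*(b) For small $|g|$, the pair $(\mathcal M^N,\psi^N)$ converges likewise to the unique solution, analytic in $g$, of*

$$
\begin{aligned}
(\partial_t+g\partial_g-1)\mathcal M&=\mathcal M\Lambda\mathcal M+\{E,(\omega z-\kappa)\mathcal M-\omega\mathsf G\}+2\omega gE,\\
(\partial_t+g\partial_g)\ln\psi&=-\operatorname{tr}\Lambda\mathcal M,
\end{aligned}\tag{3}
$$

*with $\mathcal M=g\mathsf G+O(g^2)$ at all times, and $\mathcal M=g\mathsf G$, $\psi=1$ at $t=0$. The braces denote the anticommutator.*

*The function $\psi_t$ extends to $|g|<1/\sigma$. Away from $[-2\sigma,2\sigma]$, the eigenvalues of $W_t$ converge to the points $z(g)$ with $\psi_t(g)=0$. If $(\kappa,s)$ converges as $t\to\infty$, then $(\mathcal M,\psi)$ converges to the unique time-independent solution of (3) with $\psi(0)=1$.*

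The proof is in App. A.

### 2.2 Exact stationary solution

A *stationary state* is a time-translation invariant solution of (2), with $1-e^{-t}$ replaced by $1$ and the lower limits $0$ replaced by $-\infty$. We require $Q(\tau)$ to be continuous and positive definite, and $R(\tau)$ to be square integrable. Every long-time limit of (2) of this invariant form has these properties (App. A).

Let $r$ and $h$ be the Laplace transforms of $R$ and $Q$ on $\tau\ge0$. Put $q=|s|^2$ and $\zeta=\omega\sum_k\theta_ks_k^2$. The stationary equations become (App. B.1)

$$A(p):=1/r(p)=p+\kappa+\beta h(p+1)-v\,r(p+1),\tag{4}$$

$$h(p)+h(-p)=r(p)r(-p)D(p),\qquad D(p):=2\omega+v[h(1+p)+h(1-p)],\tag{5}$$

$$(A(0)-\omega\theta_k)\,s_k=0.\tag{6}$$

Equation (5) holds on the imaginary axis, and $h$ has residue $q$ at $0$. By (6), at most one $s_k$ is nonzero and $\zeta=qA(0)$. The state is *condensed* if $\zeta>0$.

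Given $(\kappa,\zeta)$, set $k_1=2(1-\kappa)$, $k_2=2(\omega\beta-v\kappa)$ and

$$T(p)=(p-\kappa)(p-1+\kappa)+2\beta-2v+\frac{\beta\zeta}{p(p-1)}.$$

Consider the linear difference equation

$$F(p-2)+k_1F(p-1)+k_2F(p+1)+v^2F(p+2)=T(p)F(p).\tag{7}$$

It has the solution

$$F(p)=\sum_{n\ge0}\frac{f_n}{\Gamma(p+\kappa+n)},\tag{8}$$

where $f_0=1$, $f_{-1}=f_{-2}=u_0=w_0=0$, and

$$
\begin{gathered}
2(n+1)f_{n+1}=[n(n-1+2\kappa)+2\beta-2v]f_n-k_2f_{n-1}-v^2f_{n-2}+\beta\zeta u_n,\\
w_{n+1}=f_n+(n+\kappa-1)w_n,\qquad u_{n+1}=w_n+(n+\kappa)u_n.
\end{gathered}\tag{9}
$$

The series converges for large $\operatorname{Re}p$. Equation (7) continues it to a meromorphic function whose poles are negative integers. Finally, define

$$\Xi(\kappa,\zeta)=F(-\tfrac12)^2+T(\tfrac12)F(\tfrac12)^2-2k_2F(\tfrac12)F(\tfrac32)-v^2\big[2F(\tfrac12)F(\tfrac52)+F(\tfrac32)^2\big].$$

**Theorem 2.** *Let $\omega,b>0$ and $\sigma\ge0$.*

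*(a) Every stationary state satisfies, for $\tau\ge0$,*

$$
\begin{aligned}
(1+e^{-\tau})Q'+2\omega e^{-\tau}R={}&(1-e^{-\tau})(\zeta-\kappa Q)-\beta\,(e^{-\tau}Q)*Q\\
&+v\,(e^{-\tau}R)*\big((1-e^{-2\tau})Q\big),
\end{aligned}\tag{10}
$$

*where $*$ is convolution on $[0,\tau]$.*

*(b) Its response and correlation are given by*

$$r(p)=\frac{F(p+1)}{F(p)},\qquad \beta h(p)=\frac{F(p-1)+vF(p+1)}{F(p)}-(p-1+\kappa).\tag{11}$$

*Moreover, $(\kappa,\zeta)$ is* admissible*: $\zeta\ge0$, $\Xi(\kappa,\zeta)=0$, $F$ has no zero in $\operatorname{Re}p\ge0$, and $D>0$ on the imaginary axis.*

*(c) Conversely, every admissible pair defines through (11) a stationary state with $q=\zeta F(1)/F(0)$. If $\zeta=0$, this holds for any data. If $\zeta>0$, it holds whenever some $\theta_k$ equals $F(0)/(\omega F(1))$.*

Identity (10) replaces the equilibrium fluctuation–dissipation relation $Q'=-\omega R$. Unlike the correlation equation in (2), it involves only lags up to $\tau$. Once $(\kappa,\zeta)$ is known, (3) gives the spectrum of the trained model. The proof is in App. B.

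### 2.3 Dynamical phase diagram

If $s_k=0$, the linearization of (2) in $s_k$ decouples from the other variables. It has a solution $e^{pt}$ with $\operatorname{Re}p>0$ exactly when $A(p)=\omega\theta_k$. We call a stationary state *unstable* if such a root exists for some $k$ with $s_k=0$.

Let $\mathsf L$ be the symmetric tridiagonal operator on $\ell^2(\{1,2,\dots\})$ with

$$\mathsf L_{nn}=\omega\delta_{n1}-\frac{n-1}2-\frac\beta n,\qquad \mathsf L_{n,n+1}=\sqrt{v+\frac{\omega\beta}{n}}.$$

It has compact resolvent and simple eigenvalues $\kappa_0>\kappa_1>\cdots$.

**Theorem 3.** *(a) There is exactly one uncondensed stationary state. It has $\kappa=\kappa_0$.*

*(b) Evaluate $F$ at $(\kappa_0,0)$ and put*

$$\theta_c=\frac{F(0)}{\omega F(1)}.\tag{12}$$

*If $\theta_1>\theta_c$, the uncondensed state is unstable, and there is a stationary state with $s_1\neq0$.*

*(c) For fixed $b$ and $\sigma$, we have $\theta_c=1+(b+\sigma^2)\omega+o(\omega)$ as $\omega\to0$. If $\sigma<1$, then also $\theta_c\to1$ as $\omega\to\infty$.*

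Thus, for every $\gamma<c_1$, a condensed state exists at all sufficiently small sampling rates. For $\sigma<1$ and $1<\theta_1<\max_\omega\theta_c$, the inequality $\theta_1>\theta_c$ holds for slow and for fast sampling and fails in between. The proof is in App. C.

As a numerical check, take $K=c_1=1$, $\eta=\infty$ and $b=\theta_1=1.19$. A few terms of (8) give $\theta_c\approx1.18,\ 1.19,\ 1.17$ at $\omega=0.3,\ 0.5,\ 1$. This reproduces the value $\gamma_{\min}\approx0.84$ at which the numerical boundary of Tulinski et al. (2026a) ends, and indicates that the boundary turns back there.

## 3 Fast sampling and the loss of convergence

Let $\phi(g)=1/g+b(1-g)$, which is decreasing on $g>0$, and define $g_*$ by $\phi(g_*)=\theta_1$. In the equilibrium diagram of Tulinski et al. (2026a, App. A.2), the phases with at least two condensed data modes make up the region

$$\theta_2>\max(\sigma,1/g_*).\tag{13}$$

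In the original variables this reads $\eta c_2^2>\gamma$ and $c_1-c_2<K(1-\gamma/c_2)$. It implies $\theta_2>1$.

**Theorem 4.** *Fix $b$, $\sigma$ and the $\theta_k$.*

*(a) If (13) holds, then for all large $\omega$ every stationary state is unstable.*

*(b) If instead $\max(1,\sigma,\theta_2)<1/g_*$, then for all large $\omega$ there is a condensed state that is not unstable. Its multiplier $\kappa/\omega$ tends to the equilibrium value $1/g_*+\sigma^2g_*$.*

*(c) If (13) holds and (2) converges to a stationary state, for any $\omega$, then the limiting weights have an eigenvalue at least $\theta_2+\sigma^2/\theta_2$.*

Under (13), the equilibrium prediction for the top eigenvalue is strictly below the bound in (c), by an amount independent of $\omega$. The mechanism is that equilibrium requires the chain to carry macroscopic weight along two data modes, while (6) allows a stationary chain only one. The neglected mode grows in $W$, and a fast chain eventually moves to it. The proof is in App. D.

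Linear instability alone does not rule out convergence. The next theorem does so for the process (1), at all times. Let

$$O_t=\big(\lambda_1(W_t),\dots,\lambda_K(W_t),\ s^N(t),\ \kappa^N(t)/\omega\big)$$

collect the top eigenvalues, the overlaps and the multiplier.

**Theorem 5.** *Let $\sigma=0$ and assume (13). For every sufficiently large $\omega$ there are $\varepsilon,C>0$ such that, for all large $N$ and all $t,T\ge0$,*

$$\mathbb P\Big(\sup_{t\le u\le t+T}|O_u-O_t|\le\varepsilon\Big)\le2\exp\Big(-\frac{T}{C\ln N}\Big).$$

Training therefore makes excursions of a size independent of $N$ forever, although the regularized likelihood is strictly concave. The proof is in App. E.

## 4 Conclusion and limitations

The stationary theory of PCD in the SBM reduces to a linear difference equation at every sampling rate. Its solution shows that the condensation threshold is not monotone in the sampling budget. It also shows that, once several data modes condense, no stationary state approximates the equilibrium model, however fast the sampler.

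**Limitations.** We keep $K$ fixed and use one chain. We do not prove that (2) converges outside the region (13), or that the condensed state is unique. Our notion of instability concerns unoccupied data modes only, so Theorem 4(b) is not a full stability theorem. The threshold (12) marks the appearance of a zero growth rate, and we do not exclude an earlier oscillatory instability. Theorem 5 assumes $\eta=\infty$ and does not identify the motion that replaces convergence.

## A Training dynamics: proof of Theorem 1

**Tightness.** Integrating the weight equation gives

$$W_t=Z_t+(1-e^{-t})\Theta-b\int_0^te^{-(t-u)}x_ux_u^\top\,du.\tag{14}$$

In particular, $W_t-Z_t$ has bounded trace norm. Each $Z_t$ is GOE, and $\mathbb E\|Z_t-Z_u\|^k\le C_k|t-u|^{k/2}$ uniformly in $N$. The same bound holds for $\xi/\sqrt N$. By Kolmogorov's criterion, both processes have tight Hölder-$\frac14$ norms on bounded intervals, and $\sup_t\|Z_t\|\to2\sigma$ there. The term $\sqrt{2\omega/N}\int xx^\top d\xi$ has norm $O(N^{-1/2})$. Hence $(\kappa^N,s^N,Q^N)$ is tight.

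**Frozen coefficients.** Substitute (14) into the equation for $x$ and drop that small term. Then replace $(\kappa^N,s^N,Q^N)$ by deterministic continuous functions $(\kappa,s,Q)$. This gives a linear Volterra equation. Its solution $\tilde x$ is a norm-convergent, time-ordered series in $\omega Z$, applied to vectors independent of $Z$.

For such vectors $a,a'$ of bounded norm, orthogonal invariance and asymptotic freeness (Anderson et al., 2010, Thm. 5.4.2) give

$$a^\top Z_{t_1}\cdots Z_{t_n}a'=(a\cdot a')\sum_{\pi}\prod_{\{i,j\}\in\pi}\sigma^2e^{-|t_i-t_j|}+o(1)$$

in probability, where $\pi$ runs over non-crossing pairings.

Within one series, a pair encloses a complete propagator. These pairings therefore sum to the solution $R$ of the second equation in (2). In $\tilde x_t\cdot\tilde x_{t'}$, decompose according to the innermost pair joining the two series. The limiting overlaps are then $\tilde s_k=e_k\cdot y_t$ and

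$$
\begin{aligned}
\tilde Q(t,t')={}&y_t\cdot y_{t'}+2\omega\int R(t,u)R(t',u)\,du\\
&+v\iint R(t,u)R(t',u')e^{-|u-u'|}\tilde Q(u,u')\,du\,du',
\end{aligned}\tag{15}
$$

where $y_t=R(t,0)x_0+\omega\int_0^tR(t,u)(1-e^{-u})\sum_k\theta_ks_k(u)e_k\,du$.

By Gronwall's inequality, $\tilde x$ is locally Lipschitz in $(\kappa,s,Q)$, with a tight constant. A finite net makes the convergence uniform on compact sets of coefficients, so it applies to $(\kappa^N,s^N,Q^N)$ itself. Every limit point thus has $\tilde s=s$ and $\tilde Q=Q$. Differentiating gives (2).

The constraint $Q(t,t)=1$ forces

$$\kappa(t)=\omega+\omega(1-e^{-t})\sum_k\theta_ks_k^2+\int_0^te^{-(t-u)}(2vQR-\beta Q^2)(t,u)\,du.\tag{16}$$

With (16), system (2) is a Volterra system with polynomial nonlinearities, and Gronwall's inequality gives uniqueness. This proves (a).

**Long-time limits.** The kernel $e^{-|u-u'|}Q(u,u')$ is positive semidefinite, so (15) gives $2\omega\int_0^tR(t,u)^2du\le1$. Suppose that $\kappa(t)$, $s(t)$ and $Q(t+\tau,t)$ converge as $t\to\infty$. Then $R(t+\tau,t)$ converges by its Volterra equation, and its limit is square integrable by Fatou's lemma. The same bound makes the tails of the memory integrals uniformly small. The limit is therefore a stationary state.

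**Resolvent equation.** Let $\mathcal G=(z-W_t)^{-1}$ with $|z|$ large. By (14), $N^{-1}\operatorname{tr}\mathcal G\to g$. Itô's formula gives $\mathcal G$ the drift

$$\mathcal G(\Theta-bxx^\top)\mathcal G+\mathcal G+(z-2\sigma^2g)\,\partial_z\mathcal G+o(1),$$

and $(z-2\sigma^2g)\partial_z=-g\partial_g$. Since $\mathcal GW=z\mathcal G-I$, the drift of $x$ produces the anticommutator in (3). The quadratic variation of $x$ produces $2\omega gE$.

Similarly, $\ln\psi^N$ has drift $-\operatorname{tr}\Lambda\mathcal M^N+(z-2\sigma^2g)\partial_z\ln\psi^N+o(1)$. All martingale terms are $O(N^{-1/2})$. For $\ln\psi^N$, both statements use that $\mathcal G-(z-Z_t)^{-1}$ has bounded trace norm. Hence all limit points solve (3).

Expand $\mathcal M=\sum_{n\ge1}\mathcal M_ng^n$. The coefficient of $g^n$ in (3) determines the first row of $\mathcal M_{n+1}$ from $\mathcal M_1,\dots,\mathcal M_n$. For the remaining block, $(\partial_t+n)\mathcal M_{n+1}$ is a function of the earlier coefficients. This proves uniqueness, and the coefficients of $\ln\psi$ are handled in the same way.

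When $(\kappa,s)$ is constant, the same recursion shows that a solution bounded on $t\in\mathbb R$ is unique and constant. Applying this to limits of time shifts proves the statement on $t\to\infty$.

Finally, $\psi^N=\det(I-(z-Z_t)^{-1}(W_t-Z_t))$ is locally bounded off $[-2\sigma,2\sigma]$. The theorems of Vitali and Hurwitz give the extension of $\psi_t$ and the convergence of the outliers. ∎

## B Stationary solution: proof of Theorem 2

### B.1 Laplace form of the equations

The response equation gives (4), and the signal equation gives (6). The right side of (4) is analytic in $\operatorname{Re}p>-1$ and equals $p+O(1)$ in $\operatorname{Re}p\ge-\frac12$. Since $rA=1$ and $R\in L^2$, it has no zero in $\operatorname{Re}p\ge0$. Thus $r$ extends to a larger half-plane, and $R$ and $R'$ decay exponentially.

The Fourier transform of the correlation equation is

$$A(i\Omega)\widehat Q(\Omega)=2\pi\zeta\delta(\Omega)+r(-i\Omega)D(i\Omega).$$

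Hence $Q-q$ is the convolution of $R(\tau)$, $R(-\tau)$ and $2\omega\delta+ve^{-|\tau|}Q$. It decays exponentially, together with its derivative. So $h-q/p$ extends across the imaginary axis, $ph$ is bounded in $\operatorname{Re}p\ge0$, and (5) holds. Positive definiteness of $Q$ gives

$$\operatorname{Re}h\ge0,\qquad D(i\Omega)\ge2\omega,\qquad \|R\|_2^2\le\frac1{2\omega}.\tag{17}$$

### B.2 The fluctuation–response identity

For $\operatorname{Re}p\ge0$, define

$$J(p)=A(p)h(p)+(p+1-\kappa)h(p+1)+r(p+1)[2\omega+vh(p+2)].$$

On the imaginary axis, (5) gives $A(p)h(p)=-A(p)h(-p)+r(-p)D(p)$. Substitute this and expand $A(p)$ by (4). With $p_1=-p$ and $p_2=p+1$, we obtain

$$
\begin{aligned}
J(p)={}&\sum_{j=1,2}\Big\{(p_j-\kappa)h(p_j)+r(p_j)[2\omega+vh(p_j+1)]\Big\}\\
&-\beta h(p_1)h(p_2)+v[r(p_1)h(p_2)+r(p_2)h(p_1)].
\end{aligned}
$$

The right side is analytic in $-1<\operatorname{Re}p<0$ and invariant under $p\mapsto-1-p$. So $J$ extends meromorphically to the plane with this symmetry.

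The extension is bounded at infinity and tends to $2$ along the positive axis. Its only possible poles are simple ones at $0$ and $-1$, and the residue at $0$ is $qA(0)=\zeta$. By Liouville's theorem,

$$J(p)=2+\frac{\zeta}{p(p+1)}.\tag{18}$$

This is the Laplace transform of (10), which proves (a).

### B.3 Linearization

Let $(\kappa,\zeta)$ be arbitrary. By (9), the maximum of $|f_j|,|u_j|,|w_j|$ over $j\le n$ grows by a factor of at most $n+C$ per step. These sequences are therefore $O(n!\,n^C)$, and (8) converges absolutely for large $\operatorname{Re}p$.

Put $\chi_n=1/\Gamma(p+\kappa+n)$. Then $\chi_n(p+1)=\chi_{n+1}(p)$ and $p\chi_n=\chi_{n-1}+(1-\kappa-n)\chi_n$. It follows that

$$\sum_nw_n\chi_n=\frac Fp,\qquad \sum_nu_n\chi_n=\frac F{p(p-1)},$$

$$(p-\kappa)(p-1+\kappa)\chi_n=\chi_{n-2}+(k_1-2n)\chi_{n-1}+n(n-1+2\kappa)\chi_n.$$

With these identities, (9) gives (7).

Now define $r$ and $h$ by (11), so that (4) holds identically. Using (4) at $p-1$, $p$ and $p+1$, we find

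$$
\begin{aligned}
&A(p)[A(p-1)+k_1]+k_2r(p+1)+v^2r(p+1)r(p+2)\\
&\qquad=(p+1-\kappa)(p+\kappa)-2v+\beta J(p).
\end{aligned}
$$

By (7), the left side equals $T(p+1)$. Hence these functions satisfy (18).

We also have

$$\Gamma(p+\kappa)F(p)\to1,\qquad r(p),\,h(p)=\frac1p+O(|p|^{-2})\tag{19}$$

as $|p|\to\infty$ in any right half-plane, locally uniformly in the parameters. For large $\operatorname{Re}p$, this follows from (8), from $f_1=\beta-v$, and from $\beta hF=\sum_nf_n(n\chi_n+v\chi_{n+1})$. Equations (4) and (18), with $F(p)=A(p)F(p+1)$, then carry it leftward one unit at a time.

By (19), $r$ and $h$ are Laplace transforms of continuous, exponentially bounded functions equal to $1$ at $\tau=0$. These functions solve (10) and the response equation. Together the two equations form a Volterra initial value problem, which has at most one solution by Gronwall's inequality.

Every stationary state with parameters $(\kappa,\zeta)$ is therefore given by (11). For such a state, $F(p)=A(p)F(p+1)$ shows that $F\ne0$ in $\operatorname{Re}p\ge0$.

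### B.4 The solvability condition

For arbitrary $(\kappa,\zeta)$, multiply the difference of the two sides of (5) by $\beta F(p)F(-p)$. By (11), the result is

$$
\begin{aligned}
\Pi(p)={}&F(p-1)F(-p)+F(p)F(-p-1)+k_1F(p)F(-p)-k_2F(1+p)F(1-p)\\
&-v^2[F(2+p)F(1-p)+F(1+p)F(2-p)].
\end{aligned}\tag{20}
$$

Equation (7) at $p$ and at $1-p$ gives

$$\Pi(p)-\Pi(p-1)=F(p)F(1-p)[T(1-p)-T(p)]=0.$$

In the strip $|\operatorname{Re}p|\le\frac12$, the only possible singularity of $\Pi$ is a simple pole at $0$. It is absent because $\Pi$ is even. By (19) and Stirling's formula, $|\Pi|\le C(1+|p|)^Ce^{\pi|\operatorname{Im}p|}$ in this strip. An entire function of period $1$ with this growth is constant.

Evaluating at $p=\frac12$ and eliminating $F(-\frac32)$ by (7) gives $\Pi\equiv\Xi$. So (5) is equivalent to $\Xi=0$. Together with (17), this completes (b).

For (c), take an admissible pair. Equation (7) at $p=1$ shows that $h$ has residue $q=\zeta r(0)$ at $0$. We have $q\ge0$, since $F>0$ on $[0,\infty)$. The functions $r$ and $h-q/p$ are analytic on $\operatorname{Re}p\ge0$. By (19), they are the transforms of continuous $L^2$ functions $R$ and $Q-q$ with $R(0)=Q(0)=1$.

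By (5), the even extension of $Q-q$ has spectral density $|r|^2D>0$, so $Q$ is positive definite. Inverting the transforms in App. B.1 recovers the stationary equations. ∎

## C Phase diagram: proof of Theorem 3

### C.1 Zeros of $\Xi(\kappa,0)$

Let $\zeta=0$, and define $a_n$ by the formal identity $\sum f_ny^n=e^{-vy}\sum a_ny^n$. Then (9) becomes

$$(n+1)a_{n+1}+[\omega\beta+v(n-1)]a_{n-1}=\Big[\tbinom n2+\kappa n+\beta\Big]a_n,\qquad a_0=1,\ a_{-1}=0.\tag{21}$$

Thus $d_n=na_n/\prod_{j<n}\mathsf L_{j,j+1}$ solves $\mathsf Ld=\kappa d$ formally. Equivalently, $(n+1)a_{n+1}=\beta\det(\kappa-\mathsf L^{(n)})$, where $\mathsf L^{(n)}$ is the $n\times n$ truncation.

For large $n$, put $y_n=2^na_n/\Gamma(n+2\kappa-2)$. By (21),

$$|y_{n+1}-y_n|\le Cn^{-2}(|y_n|+|y_{n-1}|),$$

so $y_n$ has a limit $\ell$. If $\ell\neq0$, then $d$ is unbounded.

If $\ell=0$, summing from infinity gives $\sup_{j\ge n}|y_j|\le\frac Cn\sup_{j\ge n-1}|y_j|$. Hence $|a_n|\le C_1^n$. Next, (21) gives $|a_n|\le\frac Cn(|a_{n-1}|+|a_{n+1}|)$. The same argument, applied to $\sup_{j\ge n}|a_j|C_1^{-j}$, yields $|a_n|\le C^n/n!$. So $d\in\ell^2$.

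Therefore $\ell=0$ exactly at the eigenvalues of $\mathsf L$. By the determinant formula and the min–max principle, $\ell>0$ for $\kappa>\kappa_0$ and $\ell<0$ for $\kappa_1<\kappa<\kappa_0$.

We also have $f_n=(\ell+o(1))2^{-n}\Gamma(n+2\kappa-2)$, so (8) converges for all $p$. The binomial series gives

$$F(-\kappa-n)=\sum_{i\ge0}\frac{f_{n+1+i}}{i!}=(\ell+o(1))\,2^{2\kappa-2}\,\Gamma(n+2\kappa-1).$$

Take $p=\kappa+n\to\infty$ in (20). Each of the first two terms tends to $2^{2\kappa-2}\ell$, and the others tend to zero. Hence

$$\Xi(\kappa,0)=2^{2\kappa-1}\ell.$$

This function vanishes exactly at the $\kappa_j$ and changes sign at $\kappa_0$.

### C.2 Continuation

**Lemma 6.** *The admissible points are open and closed in the set of $(\omega,\beta,v,\kappa,\zeta)$ with $\omega,\beta>0$, $v,\zeta\ge0$ and $\Xi=0$.*

*Proof.* Openness follows from the uniformity in (19). At a limit of admissible points, Hurwitz's theorem gives $F\ne0$ in $\operatorname{Re}p>0$, and (17) gives $D\ge2\omega$. A zero of $F$ on the imaginary axis would then be a pole of $r$. This contradicts the $L^2$ bound in (17), by Fatou's lemma. ∎

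**Proof of (a).** Each $\kappa_j$ is continuous on the connected set of parameters $(\omega,\beta,v)$. By Lemma 6, it suffices to test each branch at one point.

At $v=0$, admissibility requires $0<A(0)\le\kappa+\beta$. For $j\ge1$ we have $\kappa_j\to-j/2$ as $\beta\to0$. So these branches are never admissible.

At $v=\beta/2$ and $\kappa=\omega$, the sequence $a_n=\beta^n/n!$ solves (21). It gives a positive eigenvector, so $\kappa_0=\omega$. Here $f_n=v^n/n!$ and $h=r$, and (4) reads

$$A(p)=p+\omega+v\,r(p+1).$$

Induction from large $\operatorname{Re}p$ gives $\operatorname{Re}A>0$ in $\operatorname{Re}p\ge0$. Hence $F\ne0$ there and $D>0$. So the branch $\kappa_0$ is always admissible.

**Proof of (b).** If $\omega\theta_1>A(0)$, then $A(p)=\omega\theta_1$ has a positive root, because $A(p)\to\infty$.

Let $\mathcal C$ be the connected component of $(\kappa_0,0)$ in $\{(\kappa,\zeta):\zeta\ge0,\ \Xi=0\}$. By Lemma 6, all its points are admissible. By (a), it meets $\zeta=0$ only once.

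We show that $\mathcal C$ is unbounded, following Rabinowitz (1971). Otherwise it would have a bounded, relatively open neighborhood with no zero of $\Xi$ on its relative boundary and no other zero on $\zeta=0$. The Brouwer degree of $\Xi(\cdot,\zeta)$ on the slices of this neighborhood would not depend on $\zeta$. But it equals $1$ at $\zeta=0$, by the sign change, and $0$ for large $\zeta$.

By (4) and (17), $A(0)-\kappa$ is bounded on $\mathcal C$, and $0\le\zeta\le A(0)$. So $A(0)$ and $\kappa$ are unbounded above on $\mathcal C$. By connectedness, $A(0)/\omega$ takes every value above $\theta_c$ at some point with $\zeta>0$. Theorem 2(c) gives the condensed state.

**Proof of (c).** Combining (4) with the stationary form of (16) gives

$$\theta_c=1+b\int_0^\infty e^{-\tau}Q(1-Q)\,d\tau+\omega\sigma^2\int_0^\infty e^{-\tau}R\,(2Q-1)\,d\tau.$$

As $\omega\to0$, perturbation theory for $\mathsf L$ gives $\kappa_0=\omega-\beta+O(\omega^2)$. Then (10) and the response equation give $R\to1$ and $Q=1-\omega\tau+o(\omega)$, locally uniformly.

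Gronwall's inequality gives $|R|\le e^{\tau/2}$ for small $\omega$. Since $Q$ is positive definite, $\sqrt{1-Q}$ is subadditive, so $1-Q\le C\omega(1+\tau)^2$. Dominated convergence yields the expansion.

As $\omega\to\infty$, the operator $\mathsf L/\omega$ converges entrywise to the bounded operator with diagonal $\delta_{n1}-b/n$ and off-diagonal $l_n=\sqrt{\sigma^2+b/n}$. For $\sigma<1$, this operator has the $\ell^2$ eigenvector $\prod_{j<n}l_j$, with eigenvalue $1+\sigma^2$. Testing $\mathsf L$ on truncations of this vector gives $\liminf\kappa_0/\omega\ge1+\sigma^2>2\sigma$. Lemma 7 below then gives $\theta_c\to\phi(1)=1$. ∎

## D Fast sampling: proof of Theorem 4

Put $\mu=\kappa/\omega$ and $\rho=\omega r$. Then (4) reads

$$1/\rho(p)=p/\omega+\mu+b\,h(p+1)-\sigma^2\rho(p+1).\tag{22}$$

**Lemma 7.** *Consider a stationary state with $\omega\ge1$ and $\mu\ge2\sigma+\delta$, where $\delta>0$. Let $g$ be the root of $1/g+\sigma^2g=\mu$ with $\sigma g<1$. Then $|\rho|\le g$ in $\operatorname{Re}p\ge0$, and*

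$$A(0)/\omega=\phi(g)+O(\omega^{-1/4}).$$

*If $q=0$, then $g=1+O(\omega^{-1/4})$. The constants depend only on $b,\sigma,\delta$.*

*Proof.* If $|\rho(p+1)|\le g$, then (22) and (17) give $\operatorname{Re}(1/\rho(p))\ge1/g$. The bound on $\rho$ follows by induction from large $\operatorname{Re}p$. For real $p>0$, (22) also gives

$$|\rho(p)-g|\le g^2(p/\omega+b/p)+\sigma^2g^2|\rho(p+1)-g|.$$

Iterating, we get $\rho(p_0)=g+O(\omega^{-1/2})$ at $p_0=\sqrt\omega$.

Define $Y=\rho+ph-1$ and $X=(\sigma^2+b)\rho-bY$. Both are analytic on $\operatorname{Re}p\ge0$ and are $O(1/p)$. Let $x(\Omega)$ and $y(\Omega)$ be their imaginary parts at $i\Omega$. For real $p>0$,

$$X(p)=-\frac1\pi\int\frac{\Omega\,x(\Omega)}{p^2+\Omega^2}\,d\Omega,\tag{23}$$

and likewise for $Y$.

Let $\mathcal P$ be convolution with $1/(\pi(1+\Omega^2))$, so that $\mathcal Px=\operatorname{Im}X(1+i\Omega)$. Take the imaginary part of (22), and use (5) in the form $\operatorname{Re}h(i\Omega)=|\rho|^2[1/\omega+\sigma^2\operatorname{Re}h(1+i\Omega)]$. This gives the exact relations

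$$
\begin{aligned}
y&=|\rho|^2\big[\sigma^2\mathcal Py-(b+\sigma^2)\operatorname{Im}h(1+i\Omega)\big],\\
x&=|\rho|^2\big[\sigma^2\mathcal Px-(b+\sigma^2)\,\Omega/\omega\big].
\end{aligned}
$$

We have $\sigma^2|\rho|^2\le\sigma^2g^2<1$ and $\|h(1+i\,\cdot)\|_2^2\le\pi$. The first relation therefore gives $\|y\|_2\le C$. By (23), $Y(p_0)=O(\omega^{-1/4})$.

By (22), $|\rho\,\Omega|/\omega$ is bounded. So the source in the second relation is $O(\sqrt{|\Omega|/\omega})$. For a large constant $L$, the operator $\sigma^2|\rho|^2\mathcal P$ is a strict contraction in the norm $\sup|x|/\sqrt{L+|\Omega|}$. Hence $|x|\le C\sqrt{(L+|\Omega|)/\omega}$, and (23) gives

$$X(1)-X(p_0)=O\big(\sqrt{p_0/\omega}\big)=O(\omega^{-1/4}).$$

Therefore

$$A(0)/\omega=\mu+b-X(1)=\mu+b-(\sigma^2+b)g+O(\omega^{-1/4})=\phi(g)+O(\omega^{-1/4}).$$

If $q=0$, the bounded function $S=\operatorname{Re}h(i\Omega)$ satisfies $S=|\rho|^2(1/\omega+\sigma^2\mathcal PS)$. Thus $S\le C/\omega$ and $p_0h(p_0)=O(\omega^{-1/2})$. The bound on $Y(p_0)$ then gives $g=1+O(\omega^{-1/4})$. ∎

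**Proof of (a).** Suppose that states which are not unstable exist along a sequence $\omega\to\infty$. If $s_1=0$, then $A\ge\omega\theta_1$ on $[0,\infty)$, and (6) gives $q=0$. If $s_1\neq0$, then $s_2=0$, so $A\ge\omega\theta_2$ on $[0,\infty)$.

In both cases $0<\rho\le1/\theta_2<1/\sigma$ on the positive axis. Hence $1/\rho+\sigma^2\rho\ge\theta_2+\sigma^2/\theta_2$ there. Average (22) over the integers $p\in[n,2n)$, with $n=\lceil\sqrt\omega\rceil$. The shift in $\rho(p+1)$ telescopes, and we obtain

$$\mu\ge\theta_2+\sigma^2/\theta_2-O(\omega^{-1/2}).$$

So Lemma 7 applies, with $g\le1/\theta_2+o(1)$. If $q=0$, it gives $g\to1$, which contradicts $\theta_2>1$. If $s_1\ne0$, it gives $\theta_1=\phi(g)+o(1)\ge\phi(1/\theta_2)-o(1)$, which contradicts (13).

**Proof of (b).** Fix $g_1$ with $g_*<g_1<1/\max(1,\sigma,\theta_2)$, and put $\mu_1=1/g_1+\sigma^2g_1$. On the continuum $\mathcal C$ of App. C.2, consider the function

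$$\min\{A(0)/\omega-\theta_1,\ \mu-\mu_1\}.$$

It is positive far out on $\mathcal C$. For large $\omega$ it is negative at the uncondensed endpoint, because Lemma 7 excludes $q=0$ with $\mu\ge\mu_1$. So it vanishes somewhere.

At such a point $\mu=\mu_1$ is impossible, since it would give $A(0)/\omega=\phi(g_1)+o(1)<\theta_1$. Hence $A(0)=\omega\theta_1$ and $\mu>\mu_1$. Lemma 7 now gives $g\to g_*$, and $|A|\ge\omega/g>\omega\theta_2$ in $\operatorname{Re}p\ge0$.

**Proof of (c).** By (6), $s_k=0$ for some $k\in\{1,2\}$. In the recursion of App. A, row $k$ then decouples, and the time-independent solution has $\mathcal M_{kk}=g/(1-\theta_kg)$. Since $\theta_k>\sigma$, the limiting spectral measure of $W$ in the direction $e_k$ has an atom at $\theta_k+\sigma^2/\theta_k\ge\theta_2+\sigma^2/\theta_2$. ∎

## E Non-convergence at finite $N$: proof of Theorem 5

With $\sigma=0$, (14) gives $-bI\preceq W_t\preceq\Theta$. In particular, $W_t$ has at most $K$ positive eigenvalues. Write $\mu_t=\kappa^N/\omega$ and $\mu_*=1/g_*$, so that $1<\mu_*<\theta_2$. Set

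$$\Delta=\frac{\theta_2-\mu_*}{4(K+1)},\qquad T_N=\frac{2\ln N}{\omega\Delta}.$$

Start from any state with $-bI\preceq W_0\preceq\Theta$, and fix $\bar O=(\bar\lambda,\bar s,\bar\mu)$. Let $\mathcal E$ be the event that $|O_t-\bar O|\le\varepsilon$ on $[0,T_N+1]$. We prove that $\mathbb P(\mathcal E)\le4/5$ for large $N$, uniformly in the initial state and in $\bar O$. The theorem then follows from the Markov property. Below, constants $C$ do not depend on $\omega$, $\varepsilon$ or $N$.

**Step 1: a spectral gap above the multiplier.** Identify $\bar s$ with $\sum_k\bar s_ke_k$, and put $q=|\bar s|^2$ and $\bar x_t=\int_0^te^{-(t-u)}x_u\,du$. On $\mathcal E$, the following statements hold up to errors $O(\varepsilon+e^{-t}+1/N)$.

The compression of $W$ to the data space is $\Theta-b\bar s\bar s^\top$, so $\bar\lambda_1\ge\theta_2$ by interlacing. Moreover,

$$\bar s^\top Wx=\bar s^\top\Theta\bar s-bq\,x\cdot\bar x,\qquad \bar\mu-1\le\bar s^\top\Theta\bar s-b(x\cdot\bar x)^2,\qquad |\bar x|^2\ge q.$$

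Let $m$ be the time average of $x\cdot\bar x$. Since $\frac d{dt}|\bar x|^2=2(x\cdot\bar x-|\bar x|^2)$, we have $m\ge q-O(\varepsilon)$ for large $N$. Averaging the equation for $\bar s\cdot x$ gives

$$\bar s^\top\Theta\bar s=q(\bar\mu+bm)+O(\varepsilon),$$

outside an event of probability $o(1)$. It follows that

$$\bar\mu-1\le q\bar\mu+O(\varepsilon),\qquad q(\bar\mu+bq)\le q\theta_1+O(\varepsilon).$$

If $\bar\mu\ge\mu_*$, these inequalities give $\phi(1/\bar\mu)\le\theta_1+O(\varepsilon)$. So either $\mathbb P(\mathcal E)=o(1)$, or both $\bar\mu\le\mu_*+O(\varepsilon)$ and $\bar\lambda_1\ge\theta_2-O(\varepsilon)$. Assume the latter.

Divide $[\mu_*,\theta_2]$ into $K+1$ intervals of length $4\Delta$. One of them contains no $\bar\lambda_k$ in its interior. Let $\lambda$ be its midpoint. For small $\varepsilon$, whenever $|O_t-\bar O|\le\varepsilon$,

$$\operatorname{dist}(\lambda,\operatorname{spec}W_t)\ge\Delta,\qquad \lambda_1(W_t)>\lambda,\qquad \mu_t\le\lambda-\Delta.$$

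Let $P_t$ be the spectral projector of $W_t$ above $\lambda$. Then $\|\dot P\|\le C$.

**Step 2: the chain has little weight above the gap.** The process $|Px|^2$ has drift at least $4\omega\Delta|Px|^2-C_0$, for some constant $C_0\ge2$. Its martingale part is $o(1)$ in probability on the whole interval. If $|Px|^2$ reached $C_0/(\omega\Delta)$, it would therefore exceed $1$ within one time unit, which is impossible.

Let $\tau$ be the first time at which $|O_t-\bar O|>\varepsilon$ or $|Px|^2>C_0/(\omega\Delta)$. We have shown that

$$\mathbb P(\mathcal E)\le\mathbb P(\tau>T_N)+o(1).$$

We may assume $\tau>0$.

**Step 3: two nearby trajectories separate.** Pick a unit vector $a$ in the range of $P_0$ and a small time $t_1\le1/10$. Let $(W',x')$ start from the same state and be driven by $\xi_t+a\min(t,t_1)$. Let $\tau'$ be its stopping time. Put $u=x'-x$, $\delta W=W'-W$ and $\delta\mu=\mu'-\mu$. Then

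$$\frac{d}{dt}\delta W=-\delta W-b(ux'^\top+xu^\top),$$

$$du=\omega[(W-\mu)u+(\delta W-\delta\mu)x']\,dt+\sqrt{2\omega/N}\,(I-x'x'^\top)a\,\mathbf 1_{t<t_1}dt+d\mathfrak m,$$

where the martingale $\mathfrak m$ has total quadratic variation rate at most $C\omega|u|^2/N$. Define

$$H=|u|^2+\omega\|\delta W\|_F^2,\qquad V=u^\top(2P-I)u-\omega\|\delta W\|_F^2.$$

Before $\tau\wedge\tau'$, we have $u\cdot x'=|u|^2/2$ and $|Px|\le C\omega^{-1/2}$. We also have

$$|\delta\mu|\le\min\{2\varepsilon,\ C(|u|+\|\delta W\|)\},$$

$$(2P-I)(W-\mu)=|W-\lambda|+(\lambda-\mu)(2P-I).$$

After time $t_1$, the drift of $V$ is therefore at least

$$2\omega(\lambda-\mu)V+2\omega\Delta H-C(\sqrt\omega+\omega\varepsilon+\omega/N)H.$$

Take $\omega$ large and $\varepsilon$ small. This drift is then at least $\omega\Delta H$ whenever $V\ge0$. The drift of $H$ is at most $C\omega H$. Both processes have quadratic variation rates at most $C\omega H^2/N$.

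On the event $\tau\wedge\tau'>t_1$, Gronwall's inequality gives

$$u_{t_1}=t_1\sqrt{2\omega/N}\,\big[a+O(\omega^{-1/2})+O_\omega(t_1)+o_{\mathbb P}(1)\big],$$

and $\|\delta W_{t_1}\|_F=O_\omega(t_1)|u_{t_1}|$ with probability $1-o(1)$. Choose $t_1$ small, depending on $\omega$. Then $V\ge H/2\ge c/N$ at time $t_1$, with $c>0$ depending on $\omega$.

While $V\ge0$, the ratio $V/H$ has drift at least $\omega\Delta-C\omega V/H-o(1)$ and quadratic variation rate $O(1/N)$. With probability $1-o(1)$, it thus stays above a positive constant until $\tau\wedge\tau'\wedge T_N$. On this interval $\ln V$ has drift at least $\omega\Delta-o(1)$, and its martingale part is $o(1)$.

If both trajectories survived until $T_N$, we would have $V\ge N^{1-o(1)}$. But $V\le4$. Hence

$$\mathbb P(\tau\wedge\tau'\le T_N)\to1.$$

**Step 4: removing the perturbation.** Let $\pi=\mathbb P(\tau\le T_N)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbb P(\tau'\le T_N)\le e^{t_1/2}\sqrt\pi$. Thus $\pi+e^{t_1/2}\sqrt\pi\ge1-o(1)$, which forces $\pi\ge1/4$ for large $N$. By Step 2, $\mathbb P(\mathcal E)\le3/4+o(1)$. ∎
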